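# Robust Inverter VAR Control on Radial Networks: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Capacitors and taps must be set before the solar output is known, while inverters can respond afterwards. We ask whether a given setting lets the inverters meet all voltage and substation VAR limits in every scenario. We use AC power flow on a radial network with constant-power loads and an explicit bound on loading, without load over-satisfaction. Uncertainty is local to each bus, apart from a budget. We compute an upper bound on the worst-case violation in time polynomial in the input size and $1/\varepsilon$. Its error is at most $\varepsilon$ plus a term quadratic in the voltage swing of the inverters, and this term cannot be removed unless P = NP. When $\varepsilon$ is fixed and the product of path impedance and total capacity is bounded, we solve the whole problem, including the choice of binary capacitors, to within $\varepsilon$ in polynomial time. In the linearized model with only voltage limits and no budget, the question is decided exactly in $O(n^2\log n)$ operations on $n$ buses if all lines share one R/X ratio. With three ratios it is coNP-hard.

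## I. INTRODUCTION

Volt/VAR control (VVC) combines two kinds of devices. Taps and shunt capacitors stay fixed for long periods, during which solar output may change many times. Inverters follow these changes, but their reactive range shrinks as their real output grows. Farivar, Clarke, Low and Chandy [1] formulated VVC on these two timescales. They showed that the fast problem, for one known load and solar profile, has an exact cone relaxation if loads may be over-satisfied. The benefit they stressed most was a reduction in the time that the feeder spends outside its limits, which they measured by simulation. The corresponding guarantee would say that, under the chosen slow setting, the inverters can hold the limits for every profile that may occur. Testing a sunny and a cloudy case is not enough, since one lateral may export while another imports.

The case of a single profile has since been studied in depth. Exactness holds under other conditions [3], feasibility on trees is NP-hard [4], and approximate solutions can be computed in polynomial time [5], [6]. Uncertainty adds a quantifier that these results do not address. Two-stage robust VVC is solved in [7], [8] by generating worst-case scenarios for a convexified model, with no polynomial bound on the work. Other methods gain tractability by linearizing the network and restricting the inverters to affine rules [9], [10]. For gas networks, feasibility over a whole uncertainty set can be decided efficiently on passive trees [11], where there is no second-stage control. We know of no polynomial-time accuracy guarantee for robust VVC with AC power flow and unrestricted inverter response.

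This paper gives such guarantees and shows where they stop. After stating the model (Section II), we bound the worst-case violation from above in fully polynomial time, up to an explicit second-order term (Section III). The key observation is that the optimality conditions of the inverter problem have the same tree structure as the power flow. In Section IV we choose the slow setting without enumerating the capacitor states. In Section V we show that no fully polynomial approximation scheme exists unless P = NP, even at very light load. In Section VI we give an exact algorithm for the linearized model with a uniform R/X ratio, based on a planar order structure, and show that three ratios make the problem hard.

Several tools are borrowed. The max-min-max formulation and the use of inner optimality conditions come from flexibility analysis in process design [12], [13]. Dynamic programming on a grid follows [5], [6], and the contraction argument for power flow follows [14]. The reduction in Section V combines the star network of [4] with the idea of knapsack interdiction [15].

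## II. PROBLEM FORMULATION

### A. Two timescales

We consider one slow period. The operator first selects a *setting* $\sigma$ of the tap and the capacitors. In each fast slot a *scenario* $\omega$ of loads and solar outputs is revealed. The inverters then select a *dispatch* $u$ with full knowledge of $\sigma$ and $\omega$.

### B. Power flow equations and constraints

The feeder is a tree on buses $0,\dots,n$. Bus 0 is the substation, and its only child is bus 1. Line $j$ joins bus $j$ to its parent $j^-$ and has impedance $z_j=r_j+\mathrm{i}x_j$, with $r_j,x_j>0$. Let $T_j$ be the subtree rooted at $j$, and let $^*$ denote conjugation. The voltages $V_j$, line currents $I_j$ and net consumptions $s_j$ satisfy

$$I_j=(s_j/V_j)^*+\sum_{k:\,k^-=j}I_k,\qquad V_j=V_{j^-}-z_jI_j. \tag{1}$$

On a tree these are equivalent to the DistFlow equations [2] for $v_j=|V_j|^2$, $\ell_j=|I_j|^2$ and the flows $V_{j^-}I_j^*$.

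The substation supplies $P_0+\mathrm{i}Q_0=V_0I_1^*$, where $V_0$ is real. The limits require each of the following quantities, for $j\ge1$, to be nonpositive:

$$|V_j|-V_j^{\max},\quad V_j^{\min}-|V_j|,\quad \frac{|z_1|}{V_0}(Q_0-Q^{\max}),\quad \frac{|z_1|}{V_0}(Q^{\min}-Q_0). \tag{2}$$

We denote them by $g_a$ and assume $V_j^{\min}\ge1/2$. Since $I_1=(V_0-V_1)/z_1$, each $g_a$ is a function of a single bus voltage, and its gradient has modulus one.

### C. Device and uncertainty models

A setting is $\sigma=(V_0,c)$. The voltage $V_0$ comes from a given list of taps, and the base is chosen so that all of them satisfy $V_0\ge1$. The switch $c_j\in\{0,1\}$ connects a capacitor of rating $\gamma_j\ge0$.

Bus $j$ has a constant-power load $p_j^c+\mathrm{i}q_j^c$ and an inverter of rating $R_j\ge0$ with real output $p_j^g\in[0,R_j]$. As in [1], the reactive range of the inverter is $b_j=\sqrt{R_j^2-(p_j^g)^2}$. For a dispatch $u\in[-1,1]^n$,

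$$s_j=p_j^c-p_j^g+\mathrm{i}\,(q_j^c-\gamma_jc_j-b_ju_j). \tag{3}$$

Each bus has a finite list of closed bounded boxes for $(p_j^c,q_j^c,p_j^g)$, which may be single points. Each box is marked normal or exceptional, and each bus has at least one normal box. A scenario selects one box and one point in it at every bus, using at most $K$ exceptional boxes. This includes box uncertainty and budgeted uncertainty [16]. All data are rational.

### D. Loading condition

Let $w_j>0$ be a given upper bound on $|p_j^c+\mathrm{i}q_j^c|+R_j+\gamma_j$, so that $|s_j|\le w_j$. Put $W_j=\sum_{k\in T_j}w_k$ and $W=W_1$.

Let $Z_{jk}$ and $D_{jk}$ be the sums of $z_e$ and of $|z_e|$, respectively, over the lines shared by the paths from 0 to $j$ and to $k$. Put $D=\max_jD_{jj}$ and $\|y\|_D=\max_j\sum_kD_{jk}|y_k|$. In Sections III–V we assume

$$\kappa:=\|w\|_D\le 3/16. \tag{4}$$

In words, the first-order voltage drop along each path, with all devices adding in magnitude, is at most 18.75%. Note that $D_{jj}W_j\le\kappa$. Define

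$$\Gamma(\delta)=\frac{3\delta^2}{2(1-4\kappa)^{3/2}}.$$

For example, $\kappa=0.08$ gives $\Gamma(0.03)<0.0025$.

Equations (1) say that $V=\Psi(V):=V_0\mathbf 1-Z(s/V)^*$, with entrywise division. Unmarked norms are maximum norms.

**Lemma 1:** Suppose $|s_k|\le w_k$ for all $k$.

(a) Exactly one solution of (1) has all $|V_k|\ge1/2$, and it satisfies $\|V-V_0\mathbf 1\|\le4\kappa/3\le1/4$.

(b) If all $|\hat V_k|\ge3/4$, then $\|\hat V-V\|\le\frac32\|\hat V-\Psi(\hat V)\|$.

(c) If $s+y$ obeys the same bounds as $s$, then each $g_a$ at $s+y$ differs from its first-order expansion about $s$ by at most $\Gamma(\|y\|_D)$.

*Proof:* Put $\beta=\sqrt{1-4\kappa}$ and $\nu=(1+\beta)/2\ge3/4$, so that $\kappa=\nu(1-\nu)$. The map $\Psi$ preserves the ball of radius $\kappa/\nu=1-\nu$ about $V_0\mathbf 1$. On vectors whose entries have modulus at least $m$, its Lipschitz constant is at most $\kappa/m^2$. This is at most $3/4$ for $m=1/2$ and at most $1/3$ for $m=3/4$. Parts (a) and (b) follow, using only $|Z_{jk}|\le D_{jk}$.

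The solution is smooth along the segment from $s$ to $s+y$, by the implicit function theorem. Let $\delta=\|y\|_D$. Differentiating $V=\Psi(V)$ twice and using $1-\kappa/\nu^2=\beta/\nu$ gives

$$\|V'\|\le\frac{\delta}{\beta},\qquad 
\|V''\|\le\frac{\nu}{\beta}\Big(\frac{2\delta\|V'\|}{\nu^2}+\frac{2\kappa\|V'\|^2}{\nu^3}\Big)\le\frac{2\delta^2}{\beta^3}.$$

Since $\nu\ge\beta$, we get $|g_a''|\le\|V'\|^2/\nu+\|V''\|\le3\delta^2/\beta^3$. Taylor's theorem gives (c). ■

### E. Robust VVC problem

Let $h(\sigma,\omega,u)=\max_ag_a$, evaluated at the solution in Lemma 1(a). Define

$$H(\sigma)=\max_\omega\min_u h(\sigma,\omega,u),\qquad H_{\rm opt}=\min_\sigma H(\sigma). \tag{5}$$

Then $H(\sigma)\le0$ exactly when every scenario has a dispatch that satisfies the AC equations and all limits.

## III. FAST-TIMESCALE CONTROL: A GUARANTEE FOR ALL SCENARIOS

Fix $\sigma$. Nothing in this section requires $c$ to be binary, so we allow $c\in[0,1]^n$. For a probability vector $\mu$ on the limits (2), put

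$$L=\sum_a\mu_ag_a,\qquad d_j=\frac{\partial L}{\partial u_j},\qquad G=\sum_j\big(d_ju_j+|d_j|\big).$$

Thus $G$ is the largest decrease of the linearization of $L$ over all dispatches. Call $u$ *$\varepsilon$-stationary* if $h-L+G\le\varepsilon$ for some $\mu$. By the first-order condition for a finite maximum of smooth functions, every local minimizer of $h(\sigma,\omega,\cdot)$ is 0-stationary.

**Theorem 1:** Assume (4), and let $\delta=2\|R\|_D$. Given $\sigma$ and $\varepsilon\in(0,1)$, one can compute a scenario $\hat\omega$ and an $\varepsilon$-stationary dispatch $\hat u$, with its vector $\mu$, in time polynomial in the input size and $1/\varepsilon$. Their violation $\hat h=h(\sigma,\hat\omega,\hat u)$ satisfies

$$H(\sigma)-\varepsilon\ \le\ \hat h\ \le\ \min_uh(\sigma,\hat\omega,u)+\varepsilon+\Gamma(\delta)\ \le\ H(\sigma)+\varepsilon+\Gamma(\delta). \tag{6}$$

Moreover, in every scenario, every 0-stationary dispatch has violation at most $\hat h+\varepsilon$.

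*Proof:* We write stationarity as a system of local conditions on the tree and solve it on a grid.

*Step 1: the adjoint equations.* Regard gradients as complex numbers. Let $e_j$ be the sum of $\mu_a\nabla g_a$ over the limits that depend on $V_j$, so that $\sum_j|e_j|\le1$. Put $t_j=(s_j/V_j^2)^*$ and consider

$$\lambda=Z(e+t\lambda)^*, \tag{7}$$

where $t\lambda$ is the entrywise product. In the norm $\|\lambda\|_w=\sum_jw_j|\lambda_j|$, symmetry of $Z$ gives

$$\|Zy\|_w\le\kappa\sum_k|y_k|. \tag{8}$$

Since $|t_j|\le16w_j/9$, the right side of (7) is a contraction with factor $1/3$ in this norm. Its fixed point satisfies $\|\lambda\|_w\le3\kappa/2$, and hence $\sum_j|e_j+t_j\lambda_j|\le3/2$.

Differentiating the power flow gives $dV=-Z\big((ds/V)^*-t\,dV^*\big)$. Multiply entry $j$ by $(e_j+t_j\lambda_j)^*$, sum over $j$, use (7), and take real parts. The terms containing $t$ cancel, leaving

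$$dL=-\operatorname{Re}\sum_j\lambda_j(ds_j/V_j)^*,\qquad\text{so}\qquad d_j=b_j\operatorname{Im}(\lambda_j/V_j^*). \tag{9}$$

With $\lambda_0=0$, equation (7) is equivalent to

$$M_j=(e_j+t_j\lambda_j)^*+\sum_{k:\,k^-=j}M_k,\qquad \lambda_j=\lambda_{j^-}+z_jM_j. \tag{10}$$

Therefore a dispatch is 0-stationary with violation $\theta$ exactly when, for some $\mu$, equations (1) and (10) hold together with

$$g_a\le\theta,\qquad g_a=\theta\ \text{ if }\mu_a>0,\qquad d_ju_j+|d_j|=0 \tag{11}$$

for all $a$ and $j$.

*Step 2: scaling and discretization.* Use the variables

$$V_j-V_0,\qquad I_j/W_j,\qquad W_j\lambda_j,\qquad M_j. \tag{12}$$

The first lies in the disc of radius $1/4$. The others lie in the disc of radius 2, because $|I_j|\le4W_j/3$, $|M_j|\le3/2$ and $|\lambda_j|\le3D_{jj}/2$.

Divide the current equation by $W_j$ and multiply the equation for $\lambda_j$ by $W_j$. The resulting coefficients $z_jW_j$, $s_j/W_j$, $b_j/W_j$ and $W_j/W_{j^-}$ have modulus at most one. So every term of (1), (10) and (11) is Lipschitz in the scaled variables, with an absolute constant.

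Let $1/\tau$ be an integer. Restrict (12), $u$, $\mu$ and $\theta$ to grids of step $\tau$, keeping (12) in their discs. By Lemma 1(a), only values of $\theta$ within $1/4+\tau$ of the no-load violation are needed. Replace each uncertainty box by a finite subset that approximates $p_j^c,q_j^c,p_j^g,b_j$ to within $\tau w_j$. A subset of size polynomial in $1/\tau$ suffices, since $|\Delta b_j|^2\le2R_j|\Delta p_j^g|$.

Accept a grid assignment if it obeys the budget, has $\sum_a\mu_a=1$, and satisfies the scaled conditions (1), (10), (11) to within $\eta=Cn\tau$. Here $C$ is a large absolute constant. In these tests each summand is evaluated to accuracy $O(\tau)$ and placed on the grid, which affects only constants.

*Step 3: the dynamic program.* Fix $\theta$. A state at bus $j$ consists of the values (12), the total of $\mu$ in $T_j$, and the number of exceptional boxes used in $T_j$. There are polynomially many states.

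Working upward from the leaves, record the states that extend to an assignment passing all local tests within $T_j$. To do this at $j$, fix $V_j$, $\lambda_j$, the local scenario, $u_j$, and the at most four local entries of $\mu$. Then add the children one at a time. For each child, test its two line equations and update the attainable partial sums of current, $M$, $\mu$ and budget. These sums lie on a grid of fixed dimension and polynomial size.

Finally, test line 1, the total of $\mu$, and the budget. Backtracking gives an accepted assignment if one exists. We return one with the largest $\theta$.

*Step 4: no stationary dispatch is missed.* Take any scenario and any 0-stationary dispatch, with violation $\theta'$. Round (12) toward zero, round the scenario within its boxes, and round $u$ and $\theta'$. Round $\mu$ so that its total and its zero entries are preserved. Every residual is then $O(n\tau)$, so the assignment is accepted. The returned level therefore satisfies $\theta\ge\theta'-\tau$.

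*Step 5: accepted assignments are accurate.* An accepted assignment contains an admissible scenario, a dispatch and a probability vector $\mu$. Let $V,\lambda,d$ be the exact quantities that they determine, and mark grid quantities by hats.

Sum the approximate equations (1) along the tree. Since $D_{jk}W_k\le\kappa$, we get $\|\hat V-\Psi(\hat V)\|=O(n\eta)$. Lemma 1(b) then gives $\|\hat V-V\|=O(n\eta)$.

Summing (10) gives

$$\hat\lambda=Z(\hat e+\hat t\hat\lambda)^*+Zy+y',\qquad |y_j|=O(\eta),\quad |y'_j|=O(n\eta/W_j).$$

We also have $|\hat t_j-t_j|=O(w_jn\eta)$ and $w_j|\hat\lambda_j|\le2$. Hence

$$\sum_j\big(|\hat e_j-e_j|+|(\hat t_j-t_j)\hat\lambda_j|\big)=O(n^2\eta).$$

By (8) and the contraction in (7), $\|\hat\lambda-\lambda\|_w=O(n^2\eta)$. By (9), $\sum_j|\hat d_j-d_j|=O(n^2\eta)$.

The tests (11) now show that $|h-\theta|$, $|L-\theta|$ and $G$ are all $O(n^2\eta)=O(n^3\tau)$. Take $\tau$ to be a sufficiently small multiple of $\varepsilon/n^3$. Then $\hat u$ is $\varepsilon$-stationary, and Step 4 gives the last assertion of the theorem. Applying that assertion to an optimal dispatch in a worst scenario gives the first inequality of (6).

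*Step 6: comparison with the best dispatch.* Changing $\hat u$ to any other dispatch $u$ changes $s$ by a vector of $D$-norm at most $\delta$. By Lemma 1(c),

$$h(\sigma,\hat\omega,u)\ge L(u)\ge L(\hat u)-G-\Gamma(\delta)\ge\hat h-\varepsilon-\Gamma(\delta).$$

This proves the rest of (6). ■

If $\hat h\le-\varepsilon$, the original limits can be met in every scenario under the exact AC equations. Any real-time controller that reaches a stationary point of the violation then meets them, without solving a nonconvex problem globally. If $\hat h>\varepsilon+\Gamma(\delta)$, the scenario $\hat\omega$ defeats every dispatch.

The term $\Gamma(\delta)$ is only an a priori estimate. We always have $\min_uh(\sigma,\hat\omega,u)\le H(\sigma)\le\hat h+\varepsilon$. The actual error is therefore at most $\varepsilon$ plus the suboptimality of $\hat u$ in a single deterministic problem.

## IV. SLOW-TIMESCALE CONTROL: CHOOSING THE SETTING

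With few capacitors, Theorem 1 can be applied to every setting. The next result avoids this enumeration. Put $B=\max\{1,DW\}$, $\delta'=\|2R+\gamma\|_D$ and $\gamma_{\max}=\max_j\gamma_j$.

**Theorem 2:** Assume (4), and let $\varepsilon\in(0,1)$.

(a) One can find a setting with $H(\sigma)\le H_{\rm opt}+\varepsilon$, and compute $H_{\rm opt}$ to within $\varepsilon$, in time $\exp\!\big(O((B/\varepsilon)^2\log(2B/\varepsilon))\big)$ times a polynomial in the input size.

(b) In time polynomial in the input size and $1/\varepsilon$, one can find a setting with

$$H(\sigma)\le H_{\rm opt}+\varepsilon+\Gamma(\delta')+3\kappa\delta'+\tfrac32D\gamma_{\max}.$$

In (b), the two middle error terms are of second order in the loading. The product $D\gamma_{\max}$ bounds the first-order voltage step of a single capacitor.

*Proof:* We treat each tap separately and keep the best computed value.

(a) Let $\tau\in(0,1)$. Call bus $j\ge1$ heavy if $W_j\ge\tau W$. The heavy buses form a tree containing bus 1 with at most $1/\tau$ leaves. Let $j'$ be the last heavy bus on the path to $j$. Let $\pi(j)$ be the first bus $k\ge1$ on that path with

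$$\lfloor D_{kk}/(\tau D)\rfloor=\lfloor D_{j'j'}/(\tau D)\rfloor .$$

The map $\pi$ divides the buses into at most $N=\lceil\tau^{-1}(\tau^{-1}+1)\rceil$ groups. Put $\tilde Z_{jk}=Z_{\pi(j)\pi(k)}$.

The entries $Z_{jk}$ and $Z_{j'k'}$ differ only if $j$ and $k$ lie in the same maximal subtree of non-heavy buses. That subtree has weight less than $\tau W$, and the difference is at most $D$. Also $|Z_{j'k'}-\tilde Z_{jk}|\le2\tau D$. Hence

$$\sum_k|Z_{jk}-\tilde Z_{jk}|\,w_k\le3\tau B .$$

Since $|\tilde Z_{jk}|\le D_{jk}$, Lemma 1(a) and (b) apply to $\tilde Z$ as well. The resulting voltages $\tilde V$ satisfy $\|\tilde V-V\|\le6\tau B$. They are constant on groups and depend only on the group totals of $s$. Changing these totals by amounts $\Delta_g$ changes $\tilde V$ by at most $2D\sum_g|\Delta_g|$.

In this reduced model a group's scenario matters only through its use of the budget and its totals of $p^c-p^g$, $q^c$ and $b$. Put $\rho=\tau W/N$. Approximate each bus's possible triples on a grid of step $\rho/n$. Add the buses of the group one at a time, storing for each attainable rounded total a scenario that uses the least budget. Then keep one such scenario of least budget in each cube of side $\rho$.

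This leaves $O((N/\tau)^3)$ actual group scenarios. Every group scenario is within $O(\rho)$ of one of them that uses no more budget. The same procedure leaves $O(N/\tau)$ capacitor choices per group. The dispatch may be taken constant on each group, and we restrict it to a grid of step $\tau$.

Each of these replacements changes $h$ by $O(\tau B)$, uniformly in the other variables. The nested optima in (5) therefore change by $O(\tau B)$. Enumerate the $(N/\tau)^{O(N)}$ combinations, discard those over budget, and evaluate the rest by the contraction of Lemma 1. Taking $\tau$ to be a small multiple of $\varepsilon/B$ proves (a).

(b) Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/4$ at a fractional $c\in[0,1]^n$, and let $\hat h(c)$ be the returned violation. By (9), the gradient $\zeta$ of $L$ with respect to $c$ has entries $\gamma_j\operatorname{Im}(\lambda_j/V_j^*)$, each of modulus at most one. Repeating Step 6 with both $c$ and $u$ varying gives, for every $c'\in[0,1]^n$,

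$$H(V_0,c')\ge\hat h(c)+\zeta\cdot(c'-c)-\varepsilon'-\Gamma(\delta'). \tag{13}$$

Run $J=\lceil(n/\varepsilon')^2\rceil$ projected gradient steps $c^{l+1}=\operatorname{proj}_{[0,1]^n}(c^l-\zeta^l/\sqrt J)$. Telescoping $\|c^l-c'\|_2^2$, as in [17], gives

$$\frac1J\sum_l\zeta^l\cdot(c^l-c')\le\frac n{\sqrt J}\le\varepsilon'.$$

Let $c$ be the iterate with the least $\hat h$. By (6) and (13),

$$H(V_0,c)\le\hat h(c)+\varepsilon'\le\min_{c'}H(V_0,c')+3\varepsilon'+\Gamma(\delta').$$

The remaining $\varepsilon'$ covers the numerical evaluation of $\hat h$ and $\zeta$.

Now round $c$ to a binary $\tilde c$ in depth-first order, keeping every partial sum of $\gamma_j(\tilde c_j-c_j)$ within $\pm\gamma_{\max}/2$, as in sum-up rounding [18]. This is possible because the two choices at each step lie on either side of the current sum and differ by at most $\gamma_{\max}$. Every subtree is an interval in this order, so its sum is at most $\gamma_{\max}$ in modulus.

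The change $y$ in $s$ therefore has $\|Zy^*\|\le D\gamma_{\max}$ and $\|y\|_D\le\delta'$. Since $|1/V_k-1/V_0|\le16\kappa/9$, Lemma 1(b) bounds the change in voltage by $\frac32(D\gamma_{\max}+\frac{16}9\kappa\delta')$. This holds for every scenario and dispatch, which proves (b). ■

## V. NO FULLY POLYNOMIAL APPROXIMATION SCHEME

The next result shows that, unless P = NP, the term $\Gamma(\delta)$ cannot be deleted from Theorem 1 and the running time in Theorem 2(a) cannot be made polynomial in $1/\varepsilon$.

**Theorem 3:** Unless P = NP, $H(\sigma)$ cannot be computed to within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds for budgeted uncertainty with at most two points per bus, a single setting, common voltage limits, and $\kappa\le DW\le1/40$.

*Proof:* We reduce from vertex cover. Take a graph on vertices $1,\dots,m$ with at least one edge, and a budget $K$.

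*Items.* Put $C=6m^3+1$. Give vertex $i$ the size $N_i=C+i+2mi^2$. Put $Y=1+2\sum_iN_i$, and give edge $ij$ the size $Y-N_i-N_j$.

A set of items with total $Y$ contains exactly one edge $ij$, because each edge exceeds $Y/2$ and the vertices together fall short of $Y$. The remaining items total $N_i+N_j\in(2C,3C)$, so they are two vertices. Their total determines the sum and the sum of squares of their labels, so they are $i$ and $j$. Thus, after some vertices are deleted, $Y$ is attainable exactly when the deleted vertices do not form a vertex cover.

*Network.* Let $A\ge Y$ be the total size of all items, which is polynomial in $m$. Put $\rho_k=N_k/A$ and $\xi=1/(1000A)$. Take $V_0=1$, voltage limits $[0.95,1]$, VAR limits $[-1,0]$, and $z_1=1+\mathrm{i}$. Bus 1 has an inverter at its full output $2\xi$ and reactive load $-\xi(1-2Y/A)$.

For each item $k$, attach a leaf to bus 1 with impedance $(1+\mathrm{i})/\rho_k$ and inverter rating $\rho_k\xi$. Its normal state is

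$$p^g=0,\qquad p^c=\rho_k(2\xi-5\xi^2),\qquad q^c=-5\rho_k\xi^2 .$$

A vertex leaf also has an exceptional state, in which all three quantities increase by $\rho_k\xi$. The net consumption of leaf $k$ is

$$\rho_k\big[2\xi-5\xi^2+\mathrm{i}\big(\xi(1-2\chi_k)-5\xi^2\big)\big].$$

Here $\chi_k\in[0,1]$ is freely chosen in the normal state, and $\chi_k=0$ in the exceptional state. We may take $W=8\xi$, and $D\le3A$, so $DW\le1/40$.

Put $\Delta=1-v_1$, and write $\ell_k=\rho_k^2(5\xi^2+f_k)$ on the line to leaf $k$. The flow into that line is $\rho_k[2\xi+f_k+\mathrm{i}(\xi(1-2\chi_k)+f_k)]$. Its squared modulus equals $\ell_kv_1$, which gives

$$f_k\big[1-\Delta-4\xi-2\xi(1-2\chi_k)-2f_k\big]=5\xi^2\Delta-4\xi^2\chi_k(1-\chi_k). \tag{14}$$

By Lemma 1(a), $|\Delta|<0.1$ and $|f_k|\le5\xi^2$, so the bracket lies in $[1/2,2]$. Put

$$f=\sum_k\rho_kf_k,\qquad X=\sum_k\rho_k\chi_k(1-\chi_k),\qquad y=\frac{2\xi}{A}\Big(Y-\sum_kN_k\chi_k\Big).$$

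On the line leaving the substation, whose squared current is $\ell=P_0^2+Q_0^2$, we have

$$P_0=f+\ell,\qquad Q_0=f+y+\ell,\qquad \Delta=2f+2Q_0. \tag{15}$$

*If $Y$ is attainable,* let $\chi$ indicate a set of items in the normal state that attains it. Then $f_k=\Delta=P_0=Q_0=0$ solves the DistFlow equations. The squared leaf voltages are $1-4\xi\pm2\xi+10\xi^2$, so all limits hold.

*Conversely,* suppose some dispatch has $h\le\eta:=\xi^2/(40A)$. Then $\Delta\ge-3\eta$ and $Q_0\le\eta$. Equation (14) gives

$$f\le10\xi^2|\Delta|-2\xi^2X,\qquad |f|\le10\xi^2|\Delta|+8\xi^2X .$$

With (15), the first bound yields $\Delta+4\xi^2X\le|\Delta|/2+2\eta$. Hence $|\Delta|\le4\eta$ and $\xi^2X\le2\eta$. It follows that $|f|\le17\eta$ and $|Q_0|\le19\eta$.

Since $|P_0|,|Q_0|\le1/2$, we have $\ell\le(|f|+\ell+|Q_0|)/2$. So $\ell\le36\eta$ and $|y|\le72\eta$, which gives $|Y-\sum_kN_k\chi_k|<\xi$.

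Rounding each $\chi_k$ to the nearest integer changes $\sum_kN_k\chi_k$ by at most $2AX\le0.1$. The rounded sum is an integer, so it equals $Y$. It uses no item in the exceptional state.

Thus $H(\sigma)>\eta$ if the graph has a vertex cover of size at most $K$, and $H(\sigma)\le0$ otherwise. Since $1/\eta$ is polynomial in $m$, the theorem follows. ■

## VI. EXACT SOLUTION OF THE LINEARIZED MODEL

Neglecting losses gives the linearized DistFlow model [2]:

$$v_j=v_{j^-}-2(r_jP_j+x_jQ_j),\qquad P_j+\mathrm{i}Q_j=\sum_{k\in T_j}s_k .$$

In this section the capacitors are fixed and there is no budget. The only network limits are $v_j\in[v_j^{\min},v_j^{\max}]$.

Suppose $r_j=\rho x_j$ on every line. With $y_j=Q_j+\rho P_j$, the model becomes $v_j=v_{j^-}-2x_jy_j$. In a given scenario, bus $j$ can contribute to $y$ any value in an interval $[y_j^{\rm lo},y_j^{\rm hi}]$. We take as input the largest $y_j^{\rm lo}$ and the smallest $y_j^{\rm hi}$ at each bus. Both occur at corners of its boxes, since $b_j$ is concave in $p_j^g$.

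**Theorem 4:** Consider the linearized model with only voltage limits and no budget.

(a) If all lines have the same R/X ratio, the set of substation voltages at which every scenario is feasible is an interval, possibly empty. It can be computed exactly in $O(n^2\log n)$ arithmetic operations.

(b) With three R/X ratios and bus-dependent limits, deciding feasibility for every scenario is coNP-hard, even with one box per bus.

*Proof:* (a) Fix the scenario at all buses but $j$. The contributions at $j$ that can be completed to a feasible solution form an interval. Every $[y_j^{\rm lo},y_j^{\rm hi}]$ meets this interval exactly when the two intervals with largest $y_j^{\rm lo}$ and smallest $y_j^{\rm hi}$ both do. Applying this one bus at a time, we may assume that there are finitely many scenarios.

Call a compact convex set $A$ in the $(v,y)$-plane a *band* if it has a least and a greatest point in the componentwise order. We call these its bottom and its top. Put

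$$\varphi_A(v)=\max\{y:(v',y)\in A,\ v'\le v\},$$

with $\max\emptyset=-\infty$. This function is concave and nondecreasing. Over the $v$-range of $A$ it is the upper boundary of $A$.

For one scenario, the feasible pairs $(v,y)$ at the head of a subtree are built by three operations:

- A bus gives the rectangle $[v_j^{\min},v_j^{\max}]\times[y_j^{\rm lo},y_j^{\rm hi}]$.
- A junction gives $A\oplus A'=\{(v,y+y'):(v,y)\in A,\ (v,y')\in A'\}$.
- A line applies the shear $S(v,y)=(v+2x_jy,\,y)$.

Each nonempty result is a band. Indeed, $S$ preserves order, and the upper and lower boundaries of a band are nondecreasing.

Let $\mathcal A$ be the family of bands obtained as the scenario varies. Its *upper summary* consists of the function $U_{\mathcal A}=\min_{A\in\mathcal A}\varphi_A$ and a finite list $\mathcal T_{\mathcal A}$ such that

$$\operatorname{conv}\mathcal T_{\mathcal A}+\mathbb R_+^2=\operatorname{conv}\{\text{tops of the bands in }\mathcal A\}+\mathbb R_+^2. \tag{16}$$

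Its *lower summary* is the upper summary of $-\mathcal A$. The summaries determine the smallest coordinates $v^+$ and $y^+$ of a top, and the largest first coordinate $v^-$ of a bottom. We show how to update the upper summary. The lower one is symmetric.

*Bus.* The list is the single point $(v_j^{\max},\min y_j^{\rm hi})$. The function equals $\min y_j^{\rm hi}$ for $v\ge v_j^{\min}$, and $-\infty$ otherwise.

*Junction.* The two families vary independently. All sets $A\oplus A'$ are therefore nonempty exactly when

$$v^-_{\mathcal A}\le v^+_{\mathcal A'}\quad\text{and}\quad v^-_{\mathcal A'}\le v^+_{\mathcal A}.$$

If this fails, we return the empty interval. Otherwise let $A$ and $A'$ have tops $(v,y)$ and $(v',y')$, and consider

$$\big(v,\ y+\varphi_{A'}(v)\big)\quad\text{and}\quad\big(v',\ y'+\varphi_A(v')\big).$$

The point with the smaller first coordinate is the top of $A\oplus A'$. The other point dominates it, so including both leaves the right side of (16) unchanged.

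Minimizing the first point over $A'$ gives the map $(v,y)\mapsto(v,y+U_{\mathcal A'}(v))$. On the half-plane $v\ge v^-_{\mathcal A'}$, which contains the set (16), this map preserves order and is concave in each component. Such a map preserves an equality of the form (16) when applied to both generating sets. The new list is thus the image of $\mathcal T_{\mathcal A}$ under this map, together with the symmetric image of $\mathcal T_{\mathcal A'}$.

The function $\varphi_{A\oplus A'}$ is $\varphi_A+\varphi_{A'}$, capped at the height of the top of $A\oplus A'$. The new function is therefore $\min\{U_{\mathcal A}+U_{\mathcal A'},\,y^+\}$, with $y^+$ read from the new list.

*Line.* The new list is $S\mathcal T_{\mathcal A}$. Let $E(A)=A+\mathbb R_+\times\mathbb R_-$ be the region under $\varphi_A$, and let $o$ be the bottom of $A$. We claim that

$$E(SA)=S\,E(A)\cap\{(v,y):v\ge(So)_v\}. \tag{17}$$

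The left side is contained in the right side because $S(\mathbb R_+\times\mathbb R_-)\supset\mathbb R_+\times\mathbb R_-$ and $So$ is the bottom of $SA$.

For the converse, take $p\in E(A)$ with $(Sp)_v\ge(So)_v$. If $p_y\le o_y$, then $Sp\in So+\mathbb R_+\times\mathbb R_-$. Otherwise choose $a\in A$ with $a_v\le p_v$ and $a_y\ge p_y$. The segment from $o$ to $a$ contains a point at the height of $p$ and weakly to its left. The shear preserves this relation, so $Sp\in E(SA)$. This proves (17).

Intersecting (17) over $\mathcal A$ shows that the region under the new function is the sheared old region, cut at the new $v^-$.

After line 1 is processed, every scenario is feasible exactly when $v^-\le v_0\le v^+$. List lengths add at junctions. The numbers of linear pieces also add, with $O(1)$ more per operation. Every summary therefore has size $O(n)$, and each of the $O(n)$ updates takes $O(n\log n)$ operations.

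(b) We reduce from partition. Given positive integers $N_k$ with sum $A$, put $\theta=A/4-1/(8A)$. Use a path $0,1,2$ with $(2r,2x)$ equal to $(2,1)$ on line 1 and $(1,1)$ on line 2. For each integer, attach a leaf $k$ to bus 2 with $(2r,2x)=(A/N_k)(3,1)$.

Bus 1 has reactive consumption $-\theta$. Leaf $k$ has an uncertain real load $p_k\in[0,N_k]$ and a controllable net reactive consumption $q_k\in[-2N_k,\,6A-2N_k]$. Require $v_1\ge v_0$, and $v_k\le v_0-\theta$ at the leaves. Scaling all powers and these voltage offsets by a small common factor makes the remaining limits inactive.

Put $P=\sum_kp_k$, $y_k=p_k+q_k$ and $y=\sum_ky_k$, with sums over the leaves. Then

$$v_1-v_0=\theta-P-y,\qquad v_k-v_0=\theta-P-2y-\frac{A}{N_k}(y_k+2p_k).$$

Feasibility forces $y\le\theta-P$, and hence $y_k\ge\max\{p_k-2N_k,\ N_kP/A-2p_k\}$. It therefore forces

$$F(p):=\sum_k\max\{2p_k-2N_k,\ N_kP/A-p_k\}\le\theta .$$

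This condition is also sufficient. Set each $y_k$ to its lower bound and raise one of them by $\theta-F(p)$. Since $F\ge0$, this stays within the inverter range.

The function $F$ is convex, so its maximum over the box occurs at a vertex. At a vertex, $F=P(A-P)/A$. This equals $A/4$ for an equal partition and is at most $A/4-1/(4A)$ otherwise. Some scenario is thus infeasible exactly when an equal partition exists. ■

## VII. CONCLUSION

Under the loading condition (4), the ability of inverters to hold a radial feeder within its limits can be bounded over all scenarios at once. The bound uses the AC equations, needs no over-satisfaction, and is computed in fully polynomial time up to a second-order term. When path impedance times total capacity is bounded, the budgeted robust problem has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

The AC algorithms are complexity results: their grids are large, and we have not tested them on utility data. We have also treated only the operating limits in one slow period. The energy objective, voltage-dependent loads and switching costs of [1] remain outside these guarantees.

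## REFERENCES

[1] M. Farivar, C. R. Clarke, S. H. Low, and K. M. Chandy, "Inverter VAR control for distribution systems with renewables," *IEEE SmartGridComm*, 2011.

[2] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Delivery*, vol. 4, 1989.

[3] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[4] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Systems*, vol. 31, 2016.

[5] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optimization*, vol. 28, 2018.

[6] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray, and S. Misra, "Graphical models for optimal power flow," *Constraints*, vol. 22, 2017.

[7] T. Ding, S. Liu, W. Yuan, Z. Bie, and B. Zeng, "A two-stage robust reactive power optimization considering uncertain wind power integration in active distribution networks," *IEEE Trans. Sustainable Energy*, vol. 7, 2016.

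[8] W. Zheng et al., "Robust reactive power optimization and voltage control method for active distribution networks via dual time-scale coordination," arXiv:1608.04879, 2016.

[9] K. Baker, A. Bernstein, E. Dall'Anese, and C. Zhao, "Network-cognizant voltage droop control for distribution grids," arXiv:1702.02969, 2017.

[10] N. Shi et al., "Data-driven affinely adjustable robust Volt/VAr control," arXiv:2209.04598, 2022.

[11] M. Labbé, F. Plein, and M. Schmidt, "Bookings in the European gas market: characterisation of feasibility and computational complexity results," *Optimization and Engineering*, vol. 21, 2020.

[12] K. P. Halemane and I. E. Grossmann, "Optimal process design under uncertainty," *AIChE Journal*, vol. 29, 1983.

[13] I. E. Grossmann and C. A. Floudas, "Active constraint strategy for flexibility analysis in chemical processes," *Computers & Chemical Engineering*, vol. 11, 1987.

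[14] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, 2018.

[15] A. Caprara, M. Carvalho, A. Lodi, and G. J. Woeginger, "A study on the computational complexity of the bilevel knapsack problem," *SIAM J. Optimization*, vol. 24, 2014.

[16] D. Bertsimas and M. Sim, "The price of robustness," *Operations Research*, vol. 52, 2004.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[18] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Mathematical Programming*, vol. 133, 2012.
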